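\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\kp}{k_{\mathrm P}}
\newcommand{\ki}{k_{\mathrm I}}

\begin{document}

\title{Almost Sure Collision-Free Bearing-Based Maneuvering\\
of Translating and Expanding Formations}
\author{Claude}
\date{Autonomous unpublished manuscript}
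\maketitle

\begin{abstract}
This paper considers bearing-based formation maneuvering for single-integrator
agents that have positive size and must never collide. The graph is undirected,
and the target formation is localizable and eventually leaves room between the
agents. Its scale is nondecreasing, and its acceleration is bounded and
asymptotically negligible relative to the scale, as for constant leader
velocities. We add short-range repulsion and locally triggered random kicks to
the integrator of the proportional-integral law of Zhao and Zelazo. The new law
needs proximity sensing and has no speed limit, but it uses no communication,
common clock or knowledge of the leader velocities. With probability one, it
avoids all collisions and achieves the desired bearings from every initial
configuration from which any collision-free motion can do so. For two leaders,
or for unbounded scale, these are all the collision-free configurations. The
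added terms switch off after a random time with finite moments of all orders,
after which convergence is exponential if the leader velocities are constant.
\end{abstract}

\section{Introduction}

A formation specified by inter-neighbor bearings can be translated and rescaled
by a few leaders without any change to the specification. Zhao and Zelazo
\cite{ZZ15} used this fact to design a proportional-integral (PI) law. Their
main theorem gives global exponential tracking on undirected graphs for constant
leader velocities. Later works treat double integrators and time-varying
velocities \cite{ZZ17,Trinh21}, bearing-only measurements \cite{ZLD19}, and
Euler--Lagrange agents \cite{Song26}. Global convergence of the PI law, however,
relies on agents being able to pass through each other. The collision-avoidance
conditions in \cite{ZZ17,ZLD19} require a small initial error. Repulsive terms
\cite{Khatib86} have been added to bearing-based laws \cite{Tron16}, and
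singular potentials exclude collisions by an energy estimate (see, for example,
\cite{Ban26}), but such terms can create stable deadlocks. There are also
topological obstructions to global collision-free convergence under smooth
deterministic feedback \cite{KR90,Path26}.

In this paper we extend the global convergence theorem of \cite{ZZ15} to agents
of positive size. We consider undirected localizable formations with
nondecreasing scale, whose acceleration is bounded and asymptotically negligible
relative to the scale. We give a necessary and sufficient condition on the
initial configuration for collision-free tracking to be possible, and a
randomized distributed law that succeeds almost surely whenever it holds. The
initial error is arbitrary, the clearance in the target may be any positive
number, and the leaders never give way. To our knowledge, no earlier
bearing-based law has such a guarantee. The followers must be able to sense
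nearby agents and, as in \cite{ZZ15}, their speeds are not limited.

Escaping a deadlock by random motion is an old idea \cite{BL91}. The closest
multi-agent works that we know are \cite{FEZ19}, which alternates gradient flow
with diffusion to reach a fixed shape, and \cite{Noise25}, which considers noise
triggered by obstruction. In both, the robots know where the goal is. Here a
follower knows neither the position nor the velocity of its target, and under
expansion the forces that maintain a deadlock grow without bound. Our proof
follows the classical scheme of recurrence and reachability \cite{MT09}, which
was applied to Langevin dynamics with singular potentials in \cite{HM19}. Its
main new steps are a dissipation estimate that remains valid in jams between
leaders, and a dispersal estimate that is uniform as the formation expands.

\section{Notations and Preliminaries}

\subsection{Notations}

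Let $\G=(\V,\E)$ be a fixed undirected graph with $\V=\{1,\dots,n\}$ and
neighbor sets $\N_i$. Agent $i$ is at $p_i\in\R^d$, where $d\ge2$. The set $\V$
consists of $n_\ell\ge2$ leaders $\V_\ell$ and $n_f\ge1$ followers $\V_f$. The
subscripts $\ell$ and $f$ mark the corresponding stacked vectors and matrix
blocks. For any two agents, neighbors or not, write
\[
\rho_{ij}=\|p_j-p_i\|,\qquad g_{ij}=(p_j-p_i)/\rho_{ij}.
\]
A \emph{pair} is a set of two agents of which at least one is a follower. A
vector $h\in\R^{dn_f}$ is extended by $h_i=0$ for $i\in\V_\ell$. For a unit
vector $g$, let $P_g=I_d-gg^\top$. Let $[u]_+=\max\{u,0\}$. A probability is
$t^{-o(1)}$ if, for every $\epsilon>0$, it is at least $t^{-\epsilon}$ for all
large $t$.

\subsection{Preliminaries to Bearing Laplacians and Semialgebraic Sets}

Let $q\in\R^{dn}$ be a nominal configuration with bearings $g_{ij}^*$ and
minimum spacing $D=\min_{i\ne j}\|q_i-q_j\|>0$. Its bearing Laplacian $\Lap$ is
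the symmetric matrix with
\[
u^\top\Lap u=\sum_{\{i,j\}\in\E}\|P_{g_{ij}^*}(u_i-u_j)\|^2 .
\]
We abbreviate $L=\Lap_{ff}$. The formation is \emph{localizable}, meaning that
the bearings and the leaders determine the followers, if and only if $L$ is
positive definite. Infinitesimal bearing rigidity together with two leaders is
sufficient for this \cite{ZZ16}. For any symmetric positive definite $L'$ and
any $\kp,\ki>0$, the system
\begin{equation}\label{eq:linear}
\ddot u+\kp L'\dot u+\ki L'u=0
\end{equation}
is exponentially stable, as one sees by diagonalizing $L'$. This fact underlies
the theorem of \cite{ZZ15}.

We also use three standard facts from real algebraic geometry \cite{BCR98}.
\begin{enumerate}[(S1)]
\item A set or function defined from polynomial inequalities by logical
operations and quantifiers over real variables is semialgebraic.
\item A semialgebraic set has finitely many connected components. Two points of
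one component are joined in it by a continuous path that is $C^1$ except at
finitely many points.
\item A positive semialgebraic function $F$ on an interval $(0,u_0)$ satisfies
$F(u)\ge u^N$ for some integer $N\ge1$ and all small $u>0$.
\end{enumerate}

\section{Problem Statement of Collision-Free Formation Maneuvering}

Each follower is a single integrator whose velocity is the control input. The
target formation is
\[
p_i^*(t)=c(t)+s(t)q_i,\qquad i\in\V,
\]
and the leaders satisfy $p_i(t)=p_i^*(t)$ at all times. The translation $c$ and
the scale $s$ are deterministic and unknown to the followers. Each agent is a
ball of diameter $r>0$, so a configuration is \emph{collision-free} if
$\rho_{ij}>r$ for all $i\neq j$.

\begin{problem}[Collision-Free Maneuvering]\label{prob}
Given a collision-free $p(0)$, move the followers continuously so that $p(t)$ is
collision-free for all $t\ge0$ and $g_{ij}(t)\to g_{ij}^*$ for all
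$\{i,j\}\in\E$.
\end{problem}

\begin{assumption}\label{ass}
\begin{enumerate}[(a)]
\item The matrix $L$ is positive definite.
\item The functions $c$ and $s$ are $C^2$ with bounded second derivatives,
$s(0)=1$, $\dot s\ge0$, and $(\|\ddot c\|+|\ddot s|)/s\to0$ as $t\to\infty$.
\item The final scale $s_\infty=\lim_{t\to\infty}s(t)\in[1,\infty]$ satisfies
$s_\infty D>r$.
\end{enumerate}
\end{assumption}

Parts (a) and (b) hold in the setting of the main theorem of \cite{ZZ15}. Indeed,
a rigid target has the above form with $q=p^*(0)$, and constant leader velocities
make $c$ and $s$ affine. The target has the prescribed bearings for all $t\ge0$
only if $s$ stays positive, which forces $\dot s\ge0$. Part (c) says that the
target itself is eventually collision-free.

Define the tracking error $\delta=p_f-p_f^*$ and the normalized variables
\[
x=\delta/s,\qquad z_i=q_i+x_i=(p_i-c)/s .
\]
Then $\rho_{ij}=s\|z_i-z_j\|$, and $z_i=q_i$ is constant for each leader.

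\begin{definition}[Free Space]
Let $r_\infty=r/s_\infty\ge0$. The \emph{free space} is the open set
\[
\F=\{x\in\R^{dn_f}:\ \|z_i-z_j\|>r_\infty\text{ for all }i\ne j\}.
\]
It contains $0$ by Assumption~\ref{ass}(c). Its connected component containing
$0$ is denoted by $\F_0$.
\end{definition}

\section{Proposed Control Law and Convergence Analysis}

We first define the control law and then show that it solves
Problem~\ref{prob} exactly when $x(0)\in\F_0$. Assumption~\ref{ass} is in force
throughout.

\subsection{A Distributed Randomized PI Control Law}

Fix any $R$ with $r<R<s_\infty D$. Each follower measures the relative positions
of its neighbors and of the agents within distance $R$. Let
$\beta:(r,\infty)\to[0,\infty)$ be a convex $C^2$ function that is positive on
$(r,R)$, vanishes on $[R,\infty)$, and satisfies
\begin{equation}\label{eq:steep}
\lim_{\gamma\downarrow0}\ \gamma^N\,\frac{|\beta'(r+\gamma)|}{\beta(r+\gamma)}
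=\infty\qquad\text{for every }N.
\end{equation}
Such a function decreases strictly from $\infty$ to $0$ on $(r,R]$. An example is
$\beta(\rho)=[\psi(\rho)-\psi(R)]_+^3$ with $\psi(\rho)=\exp\exp(1/(\rho-r))$.

For arbitrary gains $\kp,\ki>0$, follower $i$ applies
\begin{equation}\label{eq:law}
\dot p_i=-\kp y_i-\ki\xi_i,\qquad \dot\xi_i=y_i+b_i,
\end{equation}
where
\[
y_i=\sum_{j\in\N_i}P_{g_{ij}^*}(p_i-p_j),\qquad
b_i=-\sum_{j\ne i}\beta'(\rho_{ij})\,g_{ij}.
\]
In addition, the follower becomes \emph{alert} whenever another agent is at
distance at most $R$. At $t=0$ it is alert only in that case. It has a private
Poisson clock of rate one. At each tick it tosses a fair coin and draws a vector
$\zeta\in\R^d$.
\begin{itemize}
\item On heads, an alert follower replaces $\xi_i$ by $\xi_i-\zeta/\ki$. We call
this a \emph{kick}. It changes the velocity by $\zeta$.
\item On tails, the follower ceases to be alert, unless another agent is at
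distance at most $R$.
\end{itemize}
All clocks, coins and draws are independent, and solutions are taken to be
right-continuous. The density of $\zeta$ is proportional to
\begin{equation}\label{eq:density}
(2+\|\zeta\|)^{-d}\exp\Big(-\sqrt{\log(2+\|\zeta\|)}\Big).
\end{equation}
Only two properties of \eqref{eq:density} are needed. First, $\log(1+\|\zeta\|)$
has finite moments of all orders. Second, since $1\le s(t)=O(t^2)$,
\begin{equation}\label{eq:ball}
\Prob\big(\zeta/s(t)\in U\big)=t^{-o(1)}
\quad\text{for every fixed ball }U\subset\R^d .
\end{equation}
While no follower is alert, $b=0$ and there are no kicks, so \eqref{eq:law} is
exactly the PI law of \cite{ZZ15}.

We next derive the error dynamics. Since $y=L\delta$, between kicks we have
\begin{equation}\label{eq:delta}
\ddot\delta+\kp L\dot\delta+\ki L\delta=-\ki b-\ddot p_f^* .
\end{equation}
Let $a=\dot s/s\ge0$. For fixed $\tau>0$, Taylor's formula and
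Assumption~\ref{ass}(b) give $0\le s(t-\tau)\le s(t)\big(1-\tau a(t)+o(1)\big)$.
As $\tau$ is arbitrary, $a\to0$. Hence $s(t+\tau)/s(t)\to1$ for each fixed
$\tau$. Substituting $\delta=sx$ into \eqref{eq:delta} yields
\begin{equation}\label{eq:x}
\ddot x=-\kp L\dot x-\ki Lx-\ki b/s+w,\qquad
w=-2a\dot x-\kp aLx-(\ddot s\,x+\ddot p_f^*)/s .
\end{equation}
Thus $\|w\|\le o(1)(1+\|x\|+\|\dot x\|)$ as $t\to\infty$. A kick of follower $i$
changes $\dot x_i$ by $\zeta/s$. Finally, for every $h\in\R^{dn_f}$,
\begin{equation}\label{eq:test}
-h^\top b=\sum_{\text{pairs}}|\beta'(\rho_{ij})|\;g_{ij}^\top(h_j-h_i).
\end{equation}

\subsection{Convergence Analysis}

Define $B=\sum_{\text{pairs}}\beta(\rho_{ij})$,
$\Pi=\sum_{\text{pairs}}\rho_{ij}|\beta'(\rho_{ij})|$, and
\[
E=\tfrac12\|\dot x\|^2+\tfrac{\ki}{2}x^\top Lx+\ki B/s^2,\qquad
\Lambda=\sqrt{1+E}.
\]
Lemmas~\ref{lem:safe}--\ref{lem:rec} show that the energy $E$ stays finite and
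returns often to a fixed level. Lemmas~\ref{lem:disp}--\ref{lem:capture} show that
each return gives a chance of reaching the target.

\begin{lemma}[Safety]\label{lem:safe}
There is a bounded deterministic function $\varepsilon(t)\ge0$, tending to zero,
such that between kicks
\begin{equation}\label{eq:energy}
\dot E\le-\kp\dot x^\top L\dot x+\varepsilon(t)(1+E),
\end{equation}
and such that for all $t\le t'$,
\begin{equation}\label{eq:growth}
\Lambda(t')\le\exp\Big(\int_t^{t'}\varepsilon\Big)
\Big(\Lambda(t)+\sum_{\text{kicks in }(t,t']}\|\zeta\|/s(t)\Big).
\end{equation}
For every collision-free $p(0)$ and every $\xi(0)$, almost surely the solution
exists and is collision-free for all $t\ge0$.
\end{lemma}

\begin{proof}
We have $\dot B=s\,b^\top\dot x-a\Pi$. Therefore \eqref{eq:x} gives
\[
\dot E=-\kp\dot x^\top L\dot x+\dot x^\top w-\ki a(\Pi+2B)/s^2 .
\]
Since $a\ge0$ and $L$ is positive definite, \eqref{eq:energy} follows. By the
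triangle inequality, a kick raises $\Lambda$ by at most $\|\zeta\|/s$. This
gives \eqref{eq:growth}. Almost surely every bounded interval contains finitely
many ticks. On such an interval $x$, $\dot x$ and $B$ are then bounded, so the
solution continues and no pair reaches distance $r$. Distances between leaders
are nondecreasing.
\end{proof}

A large barrier energy need not produce a large net force, because the
repulsions in a jam between leaders can almost cancel. The next lemma limits this
cancellation. Its proof uses the balanced contact graphs known from the theory of
hard spheres \cite{BBK14}.

\begin{lemma}[Separating Direction]\label{lem:dir}
There is an integer $\nu\ge2$ with the following property. For all large $t$, all
small $\gamma>0$, and any positions of the followers, there is $X\in\R^{dn_f}$
with $\|X\|\le1$ such that
\[
g_{ij}^\top(X_j-X_i)\ge\gamma^\nu
\quad\text{for every pair with }|\rho_{ij}-r-\gamma|\le\gamma^\nu .
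\]
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of these pairs, which we may assume nonempty. For
small $\gamma$ they satisfy $r\le\rho_{ij}\le R$.

Suppose $s_\infty=\infty$. For large $t$ the leaders are more than $nR$ apart, so
each component of the graph $(\V,\mathcal S)$ contains at most one leader. In each
component let $o$ be the position of that leader, or of any member if there is no
leader, and set $X_i=(p_i-o)/(n^2R)$. Then $\|X\|\le1$, and
$g_{ij}^\top(X_j-X_i)\ge r/(n^2R)$ on $\mathcal S$. So $\nu=2$ works.

Suppose $s_\infty<\infty$, and put $\phi_{ij}(x)=\|z_i-z_j\|$. Then
$\nabla\phi_{ij}^\top X=g_{ij}^\top(X_j-X_i)$. Call $\varrho>0$ \emph{critical} if
there are $x$ and convex weights $\mu_{ij}$, supported on pairs with
$\phi_{ij}(x)=\varrho$, such that $\sum\mu_{ij}\nabla\phi_{ij}(x)=0$. These triples
$(x,\mu,\varrho)$ form a semialgebraic set. Along a $C^1$ path in this set,
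$\phi_{ij}=\varrho$ holds near any point where $\mu_{ij}>0$. Hence
$\varrho'=\sum\mu_{ij}\nabla\phi_{ij}^\top x'=0$ along the path. By (S2) there are
finitely many critical values, so some interval $(r_\infty,r_\infty+u_0)$ contains
none.

For $\varrho$ in this interval, let $F(\varrho)$ be the supremum of those
$\eta\in(0,r_\infty/2]$ for which
\[
\Big\|\sum\mu_{ij}\nabla\phi_{ij}(x)\Big\|\ge\eta
\]
for all $x$ and all convex weights supported on pairs with
$|\phi_{ij}(x)-\varrho|\le\eta$. This property passes to smaller $\eta$, and it
holds for some $\eta$. Otherwise there would be counterexamples with $\eta\to0$
and a fixed support. Translating the leaderless components of the support graph,
including isolated followers, makes their $x$ bounded without changing the
distances or gradients involved. A limit point would then make $\varrho$ critical.

By (S1) and (S3), $F(\varrho)\ge(\varrho-r_\infty)^{\nu-1}$ near $r_\infty$ for
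some $\nu\ge2$. Take $\varrho=(r+\gamma)/s(t)$. For large $t$ and small $\gamma$
this is near $r_\infty$, and $\varrho-r_\infty\ge\gamma/s_\infty$. Hence
$F(\varrho)>\gamma^\nu$ for small $\gamma$. The pairs in $\mathcal S$ satisfy
$|\phi_{ij}-\varrho|\le\gamma^\nu$, so the convex hull of their gradients is at
distance at least $\gamma^\nu$ from $0$. Normalizing its point of least norm
gives $X$.
\end{proof}

\begin{lemma}[Dissipation]\label{lem:diss}
There are $\kappa,M_0,t_0>0$ such that $\Lambda(t+1)\le e^{-\kappa}\Lambda(t)$
whenever $t\ge t_0$, $E(t)\ge M_0$, and there is no kick in $(t,t+1]$.
\end{lemma}

\begin{proof}
Otherwise there are kick-free solutions on intervals $I_m=[t_m,t_m+1]$ with
$t_m\to\infty$, $E_m:=E(t_m)\to\infty$ and $\liminf E(t_m+1)/E_m\ge1$. Put
$s_m=s(t_m)$. By \eqref{eq:growth} and $a\to0$, both $E/E_m$ and $s/s_m$ tend to
$1$ uniformly on $I_m$. In particular $x$ and $\dot x$ are $O(\sqrt{E_m})$.
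Integrating \eqref{eq:energy} gives
\begin{equation}\label{eq:slow}
\int_{I_m}\|\dot x\|^2=o(E_m).
\end{equation}

\emph{Step 1: the position error is negligible.} By \eqref{eq:slow}, along a
subsequence $x/\sqrt{E_m}$ converges uniformly to a constant vector $h$. If
$h_i\ne h_j$, then $\rho_{ij}>R$ on $I_m$ for large $m$. Thus $h^\top b=0$ by
\eqref{eq:test}. Multiply \eqref{eq:x} by
$(t-t_m)(t_m+1-t)h^\top/\sqrt{E_m}$, integrate over $I_m$, and integrate the
$\ddot x$ term by parts. By \eqref{eq:slow}, the limit is $h^\top Lh=0$. So $h=0$.

\emph{Step 2: the smallest gap.} Define $\gamma=\gamma_m\to0$ by
\[
\beta(r+\gamma)=\beta_m:=s_m^2E_m/(\ki n^2).
\]
Call a time in $I_m$ \emph{slow} if $\|\dot x\|^2\le E_m/2$. For large $m$, Step~1
gives $\ki B/s^2\ge E_m/2$ at slow times. There are fewer than $n^2/2$ pairs, so at
each slow time some pair has $\rho_{ij}\le r+\gamma$. For large $m$,
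\eqref{eq:steep} and convexity give
\begin{equation}\label{eq:forces}
|\beta'(\rho)|\ge\gamma^{-2\nu-2}\beta_m\ \text{ if }\rho\le r+\gamma,\qquad
|\beta'(\rho)|\le2\gamma^{-\nu}\beta_m\ \text{ if }\rho\ge r+\gamma+\gamma^\nu/2 .
\end{equation}
In particular $\beta(r+\gamma-\gamma^\nu)\ge\gamma^{-\nu-2}\beta_m$. Since
$B\le2n^2\beta_m$ on $I_m$, all pairs satisfy $\rho_{ij}>r+\gamma-\gamma^\nu$
there.

\emph{Step 3: the impulse.} Divide $I_m$ into
$\lceil s_m\sqrt{E_m}\,\gamma^{-\nu-1}\rceil$ intervals of equal length $\tau$. By
\eqref{eq:slow}, one of them, $J$, has $\int_J\|\dot x\|^2=o(\tau E_m)$. So slow
times fill at least half of $J$. Relative velocities of the agents are
$O(s_m\sqrt{E_m})$. Hence $\rho_{ij}$ and $g_{ij}$ vary by $O(\gamma^{\nu+1})$ on
$J$.

Take $X$ from Lemma~\ref{lem:dir} at the start of $J$. The pairs covered by that
lemma satisfy $g_{ij}^\top(X_j-X_i)\ge\gamma^\nu/2$ throughout $J$. By Step~2, all
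other pairs satisfy $\rho_{ij}\ge r+\gamma+\gamma^\nu/2$ throughout $J$. A pair
with $\rho_{ij}\le r+\gamma$ is therefore of the first kind. From \eqref{eq:test}
and \eqref{eq:forces},
\[
-\int_J\frac{X^\top b}{s}\ \ge\ \frac{\tau\beta_m}{s_m}
\Big(\tfrac18\gamma^{-\nu-2}-2n^2\gamma^{-\nu}\Big).
\]
For large $m$ the right side is at least a positive constant times
$\sqrt{E_m}/\gamma$. But integrating \eqref{eq:x} over $J$ shows that the left
side is $O(\sqrt{E_m})$. This contradicts $\gamma\to0$.
\end{proof}

\begin{lemma}[Recurrence]\label{lem:rec}
There are $M,\vartheta>0$ such that, for each initial state, the number $N_K$ of
integers $k\in[0,K)$ with $E(k)\le M$ satisfies
$\Prob(N_K<\vartheta K)=O(K^{-j})$ for every $j$.
\end{lemma}

\begin{proof}
Let $Y_k=\log\Lambda(k)\ge0$. Let $S_k$ be the sum of the norms of all vectors
drawn in $(k,k+1]$, whether used or not, and let $\chi_k$ indicate that no clock
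ticks there. The variables $(S_k,\chi_k)$ are i.i.d., $\Ex\chi_k=e^{-n_f}$, and
$\log(1+S_k)$ has all moments. Put $\theta=\kappa e^{-n_f}/4$. Choose an integer
$k_0\ge t_0$ beyond which $\varepsilon\le\theta$. Choose $M\ge M_0$ and $H>0$ so
large that each of the last two terms of
\[
\Delta_k=\theta-\kappa\chi_k+\log\big(1+S_k/\sqrt M\big)
+\big[\kappa+\log(1+S_k)-H\big]_+
\]
has mean at most $\theta$. Then $\Ex\Delta_k\le-\theta$.

For $k\ge k_0$, \eqref{eq:growth} gives
$Y_{k+1}-Y_k\le\theta+\log(1+S_k/\Lambda(k))$, which is always at most
$\Delta_k+H$. If $E(k)>M$, then $Y_{k+1}-Y_k\le\Delta_k$. This follows from the
same bound when $\chi_k=0$, and from Lemma~\ref{lem:diss} when $\chi_k=1$.
Summing gives
\[
HN_K\ge-Y_{k_0}-\sum_{k=k_0}^{K-1}\Delta_k .
\]
By \eqref{eq:growth}, $Y_{k_0}$ has all moments. The $\Delta_k$ are i.i.d.\ with
all moments, so the $2j$th moment of their centered sum is $O(K^j)$. Markov's
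inequality proves the claim with $\vartheta=\theta/(2H)$.
\end{proof}

Only alert followers receive kicks, which motivates an auxiliary system. For
$\A\subseteq\V_f$ put $\U=\A\cup\V_\ell$. The \emph{$\A$-system} is \eqref{eq:x}
with only the pairs inside $\U$ retained in $b$, $B$, $\Pi$ and $E$. Every follower
in $\A$ is kicked on heads. The system is killed at the first tick that shows tails
or belongs to a follower outside $\A$. Estimates \eqref{eq:energy} and
\eqref{eq:growth} hold for it with the same proof.

For the closed loop or an $\A$-system, we say that a set $\mathcal X$ of states
\emph{leads to} a set $\mathcal Y$ if there are constants $T$ and $M'$ with the
following property. Started in $\mathcal X$ at a large time $t$, the system enters
$\mathcal Y$ during $[t,t+T]$, alive and with $E\le M'$ up to that moment, with
probability $t^{-o(1)}$ uniformly over $\mathcal X$. This relation is transitive by
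the strong Markov property.

\begin{lemma}[Dispersal]\label{lem:disp}
Let $s_\infty=\infty$. For every $\A$ and $M$ there are $M_1,\eta_1>0$ such that, in
the $\A$-system, $\{E\le M\}$ leads to
\[
\{E\le M_1,\ \|z_i-z_j\|\ge\eta_1\text{ for all distinct }i,j\in\U\}.
\]
\end{lemma}

\begin{proof}
Distances in this proof refer to the points $z_i$. Let $\mathcal X_k(M,\eta)$
consist of the states with $E\le M$ in which $\U$ can be split into $k$ nonempty
groups at mutual distance at least $\eta$. It suffices to show that, for
$k<|\U|$, each $\mathcal X_k(M,\eta)$ leads to some $\mathcal X_{k+1}(M',\eta')$.

Take a group $\Cl$ with at least two members. Let $\sigma\in(0,D)$ be a small
constant, to be chosen in terms of $M$ and $\eta$. A group of diameter at least
$\sigma$ splits into two groups at distance at least $\sigma/n$. So we may assume
that $\Cl$ has diameter less than $\sigma$. It then contains at most one leader,
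and hence some follower $i$.

Let $Q=2\sqrt{M+1}+1$ and $\tau\in(0,1]$. Consider the event that the only tick in
$(t,t+2\tau]$ belongs to $i$, occurs at a time $t_1\le t+\tau$, shows heads, and
has $2Q\le\|\zeta\|/s(t)\le3Q$. By \eqref{eq:ball}, its probability is
$t^{-o(1)}$. On this event \eqref{eq:growth} gives $E\le M'$, with $M'$ independent
of $\tau$ and $\sigma$. Fix $\tau$ so small that the groups stay $\eta/2$ apart.
For large $t$ there is then no repulsion between different groups.

For large $t$ we also have $E\le M+1$ before the kick, and the jump of $\dot z_i$
has norm at least $Q$. Consequently
\begin{equation}\label{eq:kicked}
\|\dot z_i(t_1)-\dot z_j(t_1)\|\ge1\quad\text{for all }j\in\Cl\setminus\{i\}.
\end{equation}
It remains to show that the diameter of $\Cl$ reaches $\sigma$ during
$J=[t_1,t_1+\tau]$. Suppose that it does not.

For $j\in\Cl$ put $u_j=z_j-o$, where $o$ is the point of the leader in $\Cl$, or the
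mean of the points of $\Cl$ if it has no leader. In the second case
$\sum_{j\in\Cl}b_j=0$. In both cases every follower in $\Cl$ satisfies
$\ddot u_j=-\ki b_j/s+f_j$ with $f_j=O(1)$. For a leader $u_j=0$, and we put
$f_j=0$. Here and below the implied constants do not depend on $\sigma$, $t$ or the
initial state. Let $B_\Cl$ and $\Pi_\Cl$ be the sums over the pairs in $\Cl$. The
virial identity
\[
\frac{d}{dt}\,u^\top\dot u=\|\dot u\|^2+\ki\Pi_\Cl/s^2+u^\top f
\]
gives $\int_J(\|\dot u\|^2+\ki\Pi_\Cl/s^2)=O(\sigma)$. Convexity gives
$\beta(\rho)\le R|\beta'(\rho)|$, so $B_\Cl\le(R/r)\Pi_\Cl$. The internal energy
$W=\frac12\|\dot u\|^2+\ki B_\Cl/s^2$ satisfies
\[
\dot W=\dot u^\top f-\ki a(\Pi_\Cl+2B_\Cl)/s^2 .
\]
By the Cauchy--Schwarz inequality,
$W(t_1)\le\tau^{-1}\int_JW+\int_J|\dot W|=O(\sqrt\sigma)$. But \eqref{eq:kicked}
gives $W(t_1)\ge1/4$, which is a contradiction for small $\sigma$.
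\end{proof}

\begin{lemma}[Steering]\label{lem:steer}
For every $\A$, $M$ and $\sigma>0$, in the $\A$-system the set
$\{E\le M,\ x\in\F_0\}$ leads to $\{\|x\|+\|\dot x\|\le\sigma\}$.
\end{lemma}

\begin{proof}
Let $\Omega\supseteq\F_0$ be the component containing $0$ of
\[
\{x:\ \|z_i-z_j\|>r_\infty\text{ for all distinct }i,j\in\U\}.
\]
It places no restriction on the followers outside $\A$. It suffices to start from
a compact set $\mathcal K\subset\Omega\times\R^{dn_f}$. If $s_\infty<\infty$, this
is because $E\le M$ bounds $x$, $\dot x$ and $B$. If $s_\infty=\infty$, the
displayed set is the complement of finitely many affine subspaces of codimension
$d\ge2$. It is therefore connected, and Lemma~\ref{lem:disp} gives the reduction.

As $t\to\infty$, the right side of \eqref{eq:x} converges, uniformly on compact
subsets of $\Omega\times\R^{dn_f}$, to
\[
\Phi(x,\dot x)=-\kp L\dot x-\ki Lx-\ki b^\infty(x).
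\]
Here $b^\infty=0$ if $s_\infty=\infty$, and otherwise $b^\infty$ is $b/s$
evaluated at $s=s_\infty$. In both cases $b^\infty$ is locally Lipschitz and its
components outside $\A$ vanish.

Fix a point of $\mathcal K$. We construct a reference path $\bar x$ in $\Omega$
with this initial position and velocity. Choose its components in $\A$ to be
smooth and to vanish from time $1$ on, which is possible because $\Omega$ is open
and connected. Let the other components solve their rows of
$\ddot{\bar x}=\Phi(\bar x,\dot{\bar x})$, which are linear. After time $1$ they
obey \eqref{eq:linear} with a principal submatrix of $L$. Hence
$\|\bar x(T)\|+\|\dot{\bar x}(T)\|<\sigma/2$ for some $T$. The defect
$\omega=\ddot{\bar x}-\Phi(\bar x,\dot{\bar x})$ is continuous and vanishes outside
$\A$.

Apply Gronwall's inequality to the integrated equations on a compact neighborhood
of the reference path. It gives $\epsilon>0$ such that the following holds for all
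large $t$. Suppose the state at time $t$ is within $\epsilon$ of the chosen point.
Suppose also that, for every $t'\in[0,T]$, the sum of the jumps of $\dot x$ in
$(t,t+t']$ is within $\epsilon$ of $\int_0^{t'}\omega$. Then the solution stays in
that neighborhood, where $E$ is uniformly bounded, and
$\|x\|+\|\dot x\|\le\sigma$ at time $t+T$.

Divide $[0,T]$ into $m$ equal intervals $J_k$. Require each $i\in\A$ to tick exactly
once in each $t+J_k$, with heads and with
\begin{equation}\label{eq:marks}
\Big\|\zeta/s(t)-\int_{J_k}\omega_i\Big\|\le m^{-2},
\end{equation}
and require that no other clock ticks. Since $s(t+T)/s(t)\to1$, the sums of the
jumps then differ from the integrals of $\omega$ by $O(1/m)+o(1)$. This is below
$\epsilon$ for a fixed large $m$ and all large $t$. By \eqref{eq:ball}, the event
has probability $t^{-o(1)}$. Finitely many of the $\epsilon$-neighborhoods cover
$\mathcal K$, which completes the proof.
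\end{proof}

\begin{lemma}[Capture]\label{lem:capture}
There is $\sigma>0$ such that the following holds for the closed loop. If $t$ is
large and $\|x(t)\|+\|\dot x(t)\|\le\sigma$, then all distances exceed $R$ from time
$t$ on, for as long as there is no kick.
\end{lemma}

\begin{proof}
Since $R<s_\infty D$, there is $\sigma_0>0$ with $s(t)(D-2\sigma_0)>R$ for large
$t$. While $\|x\|\le\sigma_0$, all distances exceed $R$ and $b=0$. Up to any time
$t'\ge t$ until which this holds, \eqref{eq:delta} and the stability of
\eqref{eq:linear} give
\[
\|\delta(t')\|\le C\Big(s(t)\sigma+\sup_{[t,t']}\|\ddot p_f^*\|\Big)
\le Cs(t')\Big(\sigma+\sup_{[t,\infty)}\|\ddot p_f^*\|/s\Big)
\]
with a constant $C\ge1$. Take $\sigma=\sigma_0/(4C)$. For large $t$ we get
$\|x(t')\|\le\sigma_0/2$, so $\|x\|$ cannot reach $\sigma_0$.
\end{proof}

Let $T^*$ be the supremum of the times at which some follower is alert, with
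$T^*=0$ if there are none. We can now state the main result.

\begin{theorem}[Global Collision-Free Convergence]\label{thm:main}
Let Assumption~\ref{ass} hold, let $\kp,\ki>0$ and $r<R<s_\infty D$, and let $p(0)$
be collision-free. For every $\xi(0)$, the proposed law is almost surely
collision-free for all $t\ge0$, and the following statements are equivalent:
\begin{enumerate}[(a)]
\item some continuous motion of the followers solves Problem~\ref{prob};
\item $x(0)\in\F_0$;
\item the proposed law solves Problem~\ref{prob} with probability one.
\end{enumerate}
When they hold, $T^*$ has finite moments of all orders, and almost surely:
\begin{enumerate}[(i)]
\item the law coincides with the PI law after $T^*$, and $\delta(t)/s(t)\to0$;
\item if $\ddot p^*(t)\to0$, then $\delta(t)\to0$ and $\dot\delta(t)\to0$;
\item if the leader velocity $v_\ell^*$ is constant, then $\delta(t)\to0$ and
$\xi(t)\to L^{-1}\Lap_{f\ell}v_\ell^*/\ki$ exponentially.
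\end{enumerate}
If $s_\infty<\infty$, the same holds with $\zeta$ uniform on any ball centered at
$0$, however small.
\end{theorem}

\begin{proof}
Safety is Lemma~\ref{lem:safe}, and (c) clearly implies (a).

Assume (a). A collision-free motion has $x(t)\in\F$ for all $t$, because
$s\le s_\infty$. Convergence of the bearings gives
\[
x^\top Lx=\sum_{\{i,j\}\in\E}\|z_i-z_j\|^2\,\|P_{g_{ij}^*}g_{ij}\|^2
=o(1+\|x\|^2).
\]
Hence $x\to0$. As $\F_0$ is open and $x$ is continuous, (b) follows.

Assume (b). By Lemma~\ref{lem:safe}, $x(t)$ stays in $\F_0$, and we consider only
such states. Take $\sigma$ from Lemma~\ref{lem:capture} and put
$\mathcal Z=\{\|x\|+\|\dot x\|\le\sigma\}$. Let $\mathcal Y_k(M)$ be the set of
states with $E\le M$ and at least $k$ alert followers.

Start in $\mathcal Y_k(M)$, let $\A$ be the set of alert followers, and run the
$\A$-system with the same clocks, coins and draws. While it is alive, its state and
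energy equal those of the closed loop, up to and including the first time at which a
further follower becomes alert. There are finitely many sets $\A$. So
Lemma~\ref{lem:steer} shows that, in the closed loop, $\mathcal Y_k(M)$ leads to
$\mathcal Z\cup\mathcal Y_{k+1}(M')$ for some $M'$. No state has $n_f+1$ alert
followers. By transitivity, $\{E\le M\}$ leads to $\mathcal Z$ for every $M$.

After $\mathcal Z$ is entered, with probability $(2e)^{-n_f}$ every follower ticks
exactly once in the next unit of time and obtains tails. At large times,
Lemma~\ref{lem:capture} then shows that all alerts end and none starts again.

Take $M$ from Lemma~\ref{lem:rec}. We have shown that there are integers
$T,k_1\ge1$ with the following property. At each integer $k\ge k_1$ with
$E(k)\le M$, some event determined by time $k+T$ has conditional probability at
least $k^{-1/2}$ and forces $T^*\le k+T$. Start a trial at the first such integer,
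and start each further trial at the first such integer at least $T$ later. If
$N_K\ge\vartheta K$, at least $(\vartheta K-k_1)/T$ trials start before time $K$.
The strong Markov property gives, for large $K$,
\[
\Prob(T^*>K+T)\le\Prob(N_K<\vartheta K)
+\big(1-K^{-1/2}\big)^{(\vartheta K-k_1)/T}.
\]
This is $O(K^{-j})$ for every $j$, so all moments of $T^*$ are finite.

After $T^*$ there are no kicks and $b=0$. By \eqref{eq:delta}, there are
$\lambda>0$ and a finite random $C$ such that
\[
\|\delta(t)\|+\|\dot\delta(t)\|\le Ce^{-\lambda t}
+C\int_{T^*}^te^{-\lambda(t-t')}\|\ddot p_f^*(t')\|\,dt',\qquad t>T^*.
\]
This proves (ii). Dividing by $s(t)\ge s(t')$ proves (i). Thus $z\to q$ and the
bearings converge, which is (c). Statement (iii) follows from the same bound,
together with $\ki\xi=-\dot p_f^*-\dot\delta-\kp L\delta$ and
$\dot p_f^*=-L^{-1}\Lap_{f\ell}v_\ell^*$.

Finally, let $s_\infty<\infty$. Then Lemma~\ref{lem:disp} is not used, and
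\eqref{eq:ball} is needed only for the draws \eqref{eq:marks}. These have norm
$O(1/m)$, and $m$ may be taken as large as we wish. So a uniform distribution on any
ball centered at $0$ suffices.
\end{proof}

\subsection{Translational and Scaling Maneuvers}

We next identify maneuvers for which condition (b) of Theorem~\ref{thm:main} is
automatic.

\begin{proposition}[Connected Free Space]\label{prop:conn}
The set $\F$ is connected if $s_\infty=\infty$, or if the leaders lie in a
hyperplane. The latter holds whenever $n_\ell\le d$, and in particular for two
leaders.
\end{proposition}

\begin{proof}
If $s_\infty=\infty$, then $\F$ is the complement of finitely many affine subspaces
of codimension $d\ge2$, so it is connected.

For leaders in a hyperplane, write $z_i=(u_i,h_i)\in\R^{d-1}\times\R$ with $h_i=0$
for the leaders. Start at any point of $\F$. Since $\F$ is open, a small motion
makes the heights $h_i$ of the followers distinct and nonzero. Multiply these heights
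by a growing factor, which decreases no distance, until they differ from each other
and from $0$ by more than $r_\infty$. The $u_i$ of the followers can now move
freely. Bring them to points, fixed in advance, that are more than $r_\infty$ from
each other and from those of the leaders. Then bring the heights to $0$. This joins
every point of $\F$ to the same point.
\end{proof}

Combining Theorem~\ref{thm:main} and Proposition~\ref{prop:conn} gives the following
statement in the setting of \cite{ZZ15}.

\begin{theorem}\label{thm:const}
Suppose that the target formation exists and is infinitesimally bearing rigid for all
$t\ge0$, that the leader velocities are constant, and that $r<R<s_\infty D$. Suppose
also that $2\le n_\ell\le d$ or that the formation expands. Then, for all
$\kp,\ki>0$, every collision-free $p(0)$ and every $\xi(0)$, almost surely no
collision occurs and $p_f-p_f^*$ and $\dot p_f-\dot p_f^*$ converge to zero
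exponentially.
\end{theorem}

\begin{proof}
Assumption~\ref{ass} holds, as explained after its statement. The scale is affine,
so expansion means $s_\infty=\infty$. Proposition~\ref{prop:conn} gives
$x(0)\in\F=\F_0$. By Theorem~\ref{thm:main}, $\delta$ obeys \eqref{eq:linear} with
$L'=L$ after the finite time $T^*$.
\end{proof}

Three remarks are in order. First, the only design condition that involves the
formation as a whole is $R<s_\infty D$, and it is met by taking $R$ close enough to
$r$. Second, the proof gives no useful numerical bound on $T^*$, whose moments may be
very large. Third, the heavy tail of \eqref{eq:density} is used only for unbounded
expansion. We do not know whether bounded kicks suffice in that case.

\section{Examples}

Two planar examples with stationary leaders and one follower can be checked by hand.

The first shows the roles of the repulsion and of the kicks. Place two leaders at
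$(\pm0.9r,0)$. Let the follower be adjacent to both, with target $(0,-0.9r)$. The
two desired bearings are orthogonal, so $L=I_2$. Take $R=1.1r<D$, and start the
follower at rest at $(0,0.7r)$, where $B=0$. Under the PI law it moves along the
vertical axis and hits both leaders. With repulsion but without kicks, $E$ cannot
exceed its initial value $\frac{\ki}{2}(1.6r)^2$. Every collision-free point of the
horizontal axis is more than $2.1r$ from the target, so the follower never crosses
this axis. The same is true for all nearby initial states. With kicks, the follower
reaches its target almost surely by Theorem~\ref{thm:const}.

The second shows that the condition $x(0)\in\F_0$ can fail. Place three leaders at
the vertices of an equilateral triangle of side $1.9r$. Let the follower be adjacent
to all three, with its target at the center. The target is collision-free because
$1.9/\sqrt3>1$. Every point on the sides of the triangle is within $0.95r$ of a
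leader, so no controller can bring the follower in from outside. If the triangle
contracted to side $r$, a follower inside would collide under every controller. Thus
the safety statement of Theorem~\ref{thm:main} cannot extend to all contracting
maneuvers.

\section{Conclusion}

We extended the global convergence theorem for bearing-based PI maneuvering to agents
of positive size. Under Assumption~\ref{ass}, a communication-free randomized law
with proximity sensing almost surely achieves collision-free tracking whenever any
motion can. The analysis uses an undirected graph, a nondecreasing scale and
unrestricted speeds. Speed limits and explicit bounds on $T^*$ remain to be studied.

\end{document}
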